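\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Cost Recovery with Hidden Time Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator must serve each of $n$ customers on a date in her acceptable interval, and incurs a fixed cost per service date. Pourpouneh and Rajabighamchi showed that, for $n\geq4$, every core-selecting rule lets some coalition lower its total payment by reporting smaller intervals. Their exact and approximate results require payments to add up to the cost. We allow a deficit and ask what fraction of the cost can be collected if no group pays more than its stand-alone cost and no coalition gains in total from concealment.

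No constant fraction can be guaranteed. If payments are nonnegative and both endpoints can be misreported, the worst-case fraction recovered by any such rule is $O(n^{-1/3})$. If, in addition, payments depend only on the cooperative cost game, it is $O(\log^2 n/n)$, even when all left or all right endpoints are verified. The second bound is tight up to the factor $\log^2 n$, because splitting the cost of a single date equally recovers at least $1/n$. Both bounds hold under any positive cap on relative concealment. If negative payments are allowed, we obtain $O(n^{-1/4})$ and $O(n^{-1/2}\log^{3/2}n)$, respectively.

The known impossibility for Pareto contraction-proofness, which ignores side payments, cannot be strengthened in this way. For every $n$, we construct rules that satisfy this requirement with an arbitrarily small deficit, or with a balanced budget and an arbitrarily small violation of the core.
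\end{abstract}

\section{Introduction}\label{sec:introduction}

A port authority runs a shuttle for local shippers. Each shipper states the period during which her load may leave, and loads with a common acceptable date travel together. Every departure costs the same. The authority wants a tariff under which no group of shippers would rather hire its own vehicles, and no group can cut its bill by pretending to be less flexible than it is. It is willing to subsidize the service to achieve this. How large must the subsidy be?

\citet{pr2026} introduced this model and proved that the subsidy cannot be zero. They call a rule coalitionally contraction-proof (CCP) if customers who narrow their intervals never lower their combined payment. No core-selecting rule is CCP once there are four customers, or six if all left or all right endpoints are verified. They also bound the additive relaxations of the core and of CCP that are needed to escape this conclusion. These bounds keep the budget exactly balanced, and they amount to a constant fraction of the cost at the profiles used to prove them. They leave open whether the operator could deter all coalitions by absorbing, say, half of the cost.

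We show that no fixed rate of subsidy below 100 percent is enough for all populations. Suppose that intervals can be narrowed from both ends. Every nonnegative CCP rule that respects the stand-alone constraints then has a profile at which it recovers only an $O(n^{-1/3})$ fraction of the cost (Theorem~\ref{thm:general}). The rule may use the identities of the customers and the exact dates they report, and it need not be continuous or measurable. The core is nonempty at every profile, so the entire loss is due to incentives.

For rules that depend only on the cost game, as the usual cooperative solutions do, we determine the best recovery rate up to a factor $O(\log^2n)$. Among nonnegative CCP rules of this kind that respect the stand-alone constraints, it lies between $1/n$ and $O(\log^2n/n)$, whether or not one endpoint is verified (Theorem~\ref{thm:game}). The rate $1/n$ is attained by ignoring the reports and dividing the cost of one departure equally. We also obtain polynomial bounds, with smaller exponents, when the operator may pay rebates (Theorem~\ref{thm:rebates}).

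The proofs exploit a conflict over dilution. When many customers crowd onto one date, the stand-alone constraint forces their shares to fall. But two overlapping intervals can be separated by either of their owners. After a reduction to rules that see only the order of the endpoints, CCP makes \emph{each} owner cover all the payment decreases that the separation causes. Diluting shares therefore raises revenue. Up to additive constants, the revenue from a block of dates must grow at least as the cube root of the number of customers in it. By alternately crowding a block and passing to its most expensive part, we turn any large initial revenue into an overcharge on a single date.

These bounds depend on side payments. \citet{pr2026} also study Pareto contraction-proofness, which excludes only those contractions that help some contracting customer and hurt none. When both endpoints can be misreported, they find the same four-customer impossibility as for CCP. We show that the two requirements behave very differently under approximation. For every population size, an arbitrarily small deficit, or an arbitrarily small violation of the core, restores Pareto contraction-proofness (Theorem~\ref{thm:pareto}).

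Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:model} gives the definitions. Section~\ref{sec:twosided} treats arbitrary rules, and Section~\ref{sec:game} treats rules based on the cost game. Section~\ref{sec:robustness} covers small concealment, rebates and overcharging. Section~\ref{sec:conclusion} contains the constructions for Pareto contraction-proofness and the remaining questions.

\section{Related Literature}\label{sec:literature}

The closest work is \citet{pr2026}, from which we take the model and all the incentive requirements. Its reporting restriction is an instance of partial verification \citep{greenlaffont1986}. For a budget-balanced rule that overcharges groups by at most $\varepsilon$ activations and allows coalitional gains of at most $\delta$ activations, that paper proves $4\varepsilon+2\delta\geq\lfloor n/4\rfloor$. With a verified endpoint it proves $5\varepsilon+2\delta\geq\lfloor n/6\rfloor$. Both proofs place copies of a small example side by side. This multiplies the cost and the violation by the same factor, so it does not give a recovery rate that tends to zero.

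Conflicts between the core and monotonicity go back to \citet{young1985} and \citet{housmanclark1998}. \citet{basteckhuettner2023} study coalitional manipulation of general cooperative games, and \citet{schummer2000} shows how restrictive immunity to side payments can be. Subsidies and partial cost recovery for a fixed game are studied by \citet{bachrach2009} and \citet{zou2023}. A fixed game needs a subsidy only if its core is empty. Our games are coloring games on perfect graphs and have nonempty cores \citep{deng1999}.

The recovered fraction of the cost is a standard measure for cross-monotonic cost shares, which underlie the mechanisms of \citet{moulinshenker2001}. \citet{immorlica2008} bound it by $O(n^{-1/3})$ for vertex cover and by $O(1/n)$ for set cover. We follow them in testing a rule on random instances. Their requirement is different from ours: cross-monotonicity prevents a newcomer from raising the shares of others, whereas CCP limits how much a contracting customer can lower them.

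Two further tools are borrowed. The use of Ramsey's theorem to make a procedure depend only on the order of its inputs is familiar from decision trees and distributed computing \citep{moran1985,naorstockmeyer1995}. We also differentiate an expectation under a product distribution by changing one coordinate at a time, as in the Margulis--Russo formula \citep{russo1981}.

\section{Model and Notation}\label{sec:model}

The set of customers is $N=\{1,\ldots,n\}$. A profile $I$ assigns a nonempty compact interval $I_i=[\ell_i,r_i]\subseteq\R$ to each customer. For $S\subseteq N$, let $\tau_I(S)$ be the smallest size of a set of dates that meets every interval of $S$. We measure money in units of the activation cost, so $\tau_I$ is the cost game. It is well known that $\tau_I(S)$ equals the largest number of pairwise disjoint intervals in $S$. In particular, the game is determined by the pairs of customers whose intervals intersect.

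A \emph{rule} $x$ assigns a payment vector $x(I)\in\R^N$ to every profile. For any vector $v$, write $v_S=\sum_{i\in S}v_i$. We call a rule \emph{stable} if it satisfies the stand-alone constraints
\[
x_S(I)\leq\tau_I(S)\qquad\text{for all profiles $I$ and all $S\subseteq N$.}
\]
Its \emph{recovery rate} is
\[
\beta(x)=\inf_I\frac{x_N(I)}{\tau_I(N)}.
\]
A stable rule has $\beta(x)\leq1$, with equality exactly when it is core-selecting. A rule is \emph{nonnegative} if $x_i(I)\geq0$ for all $i$ and $I$; core-selecting rules have this property automatically. A rule is \emph{game-based} if $x(I)=x(J)$ whenever $\tau_I=\tau_J$. The Shapley value and the nucleolus are game-based, but a game-based rule need not be symmetric.

A \emph{contraction} $I\to J$ is a pair of profiles with $J_i\subseteq I_i$ for all $i$. Its contracting customers form the set $D(I,J)=\{i:J_i\neq I_i\}$. The \emph{two-sided domain} admits all contractions. The \emph{left-only domain} admits those that leave all right endpoints unchanged, and the \emph{right-only domain} is defined symmetrically. Following \citet{pr2026}, a rule is
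\begin{itemize}
\item \emph{coalitionally contraction-proof} (CCP) if every admissible contraction satisfies $x_C(J)\geq x_C(I)$ for $C=D(I,J)$;
\item \emph{strongly coalitionally contraction-proof} (SCCP) if the same inequality holds for every $C\supseteq D(I,J)$;
\item \emph{Pareto contraction-proof} if no admissible contraction has $x_i(J)\leq x_i(I)$ for all $i\in D(I,J)$, with at least one of these inequalities strict.
\end{itemize}

\begin{example}\label{ex:flat}
Charge every customer $1/n$ at every profile. This rule is nonnegative, stable, game-based and SCCP. It always collects the cost of one date, and at most $n$ dates are needed, so its recovery rate is $1/n$.

In the other direction, the four-customer construction of \citet{pr2026} gives a constant bound when a deficit is allowed. It consists of two contractions to a common profile $J$, one by $\{2,4\}$ and one by $\{1,3\}$. All three profiles cost $3$. At each initial profile, removing either contracting customer lowers the cost to $2$, so a stable rule with recovery rate $\beta$ charges each of them at least $3\beta-2$. CCP then gives $4(3\beta-2)\leq x_N(J)\leq3$, that is, $\beta\leq11/12$.
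\end{example}

\section{Two-Sided Domain}\label{sec:twosided}

We first replace an arbitrary rule by one that depends only on the order of the endpoints. We then describe what happens when one endpoint moves, apply this description to random profiles, and derive the bound.

\subsection{Reduction to ordinal rules}

A profile is \emph{generic} if its $2n$ endpoints are distinct. Its \emph{order type} is the order in which the labels $\ell_1,r_1,\ldots,\ell_n,r_n$ appear on the line. The order type determines the cost game. An \emph{ordinal rule} is a rule that is defined on generic profiles and depends only on their order type. All properties of an ordinal rule, including its recovery rate, refer to generic profiles only.

We use the infinite form of Ramsey's theorem \citep{ramsey1930}: if the $k$-element subsets of $\mathbb N$ are colored with finitely many colors, then all $k$-element subsets of some infinite set have the same color.

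\begin{lemma}[Ordinal reduction]\label{lem:ordinal}
Let $x$ be stable and CCP on the two-sided domain, with $\beta(x)\geq0$. Then there is a stable ordinal rule $z$ that is SCCP on the two-sided domain and has $\beta(z)\geq\beta(x)$. If $x$ is nonnegative, so is $z$.
\end{lemma}

\begin{proof}
All payments lie in $[-n,1]$, because $x_i\leq1$ and $x_i=x_N-x_{N\setminus\{i\}}\geq-(n-1)$. A set $A\subseteq\mathbb N$ of size $2n$ and an order type $\omega$ determine a generic profile $P(A,\omega)$ with endpoint set $A$. Fix a positive integer $k$. Color $A$ by the list of all numbers $x_i(P(A,\omega))$, indexed by $i$ and $\omega$ and rounded down to multiples of $1/k$. There are finitely many colors. Hence there are an infinite set $M\subseteq\mathbb N$ and an ordinal rule $z^k$ such that $|z^k_i(P)-x_i(P)|\leq1/k$ for every $i$ and every generic profile $P$ with endpoints in $M$.

Let $I\to J$ be a contraction between generic profiles and let $C\supseteq D(I,J)$. Shrink $J_i$ slightly for every $i\in C$, without changing the order type of $J$. Now $D(I,J)=C$. Map all endpoints of $I$ and $J$ into $M$ by a strictly increasing map. This preserves both order types, the inclusions, and the set of contracting customers. CCP of $x$ therefore gives
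\[
z^k_C(J)\geq z^k_C(I)-2n/k.
\]
Every order type occurs with endpoints in $M$. Thus $z^k$ also satisfies the stand-alone constraints, the inequalities $z^k_N(P)\geq\beta(x)\tau_P(N)$ and, where applicable, nonnegativity, each up to an error of $n/k$. The rules $z^k$ lie in a bounded subset of a finite-dimensional space. The limit of a convergent subsequence has all the required properties.
\end{proof}

\subsection{Moving one endpoint}

Write $t^-=\max\{-t,0\}$. Let $z$ be SCCP, suppose that only customer $i$ contracts, and put $\Delta=z(J)-z(I)$. Applying SCCP to $i$ together with all other customers whose payments fall gives $\Delta_i\geq\sum_{k\neq i}\Delta_k^-$. In particular $\Delta_i\geq0$, and so
\begin{equation}\label{eq:cover}
\Delta_i\geq\sum_{k\in N}\Delta_k^-.
\end{equation}

\begin{lemma}[Single crossing]\label{lem:crossing}
Let $z$ be an ordinal SCCP rule. Suppose that the generic profile $J$ arises from the generic profile $I$ by moving $r_i$ to the left past exactly one endpoint, which belongs to customer $j\neq i$. Put $\Delta=z(J)-z(I)$.
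\begin{enumerate}[label=(\alph*)]
\item If that endpoint is $r_j$, then $\Delta_i+\Delta_j=0$, and $\Delta_k=0$ for all $k\notin\{i,j\}$.
\item If that endpoint is $\ell_j$, then both $\Delta_i$ and $\Delta_j$ are at least $\sum_{k\in N}\Delta_k^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), start at $J$ and let customer $j$ move $r_j$ just to the left of $r_i$. This contraction restores the order type of $I$. SCCP for the two contractions gives $\Delta_C\geq0$ and $\Delta_C\leq0$ for every $C\supseteq\{i,j\}$. Take $C=\{i,j\}$ and then $C=\{i,j,k\}$.

In case (b), start at $I$ and let customer $j$ move $\ell_j$ just to the right of $r_i$. This contraction also produces the order type of $J$. Hence \eqref{eq:cover} holds for $j$ as well as for $i$.
\end{proof}

In case (b), every decrease is paid for twice. The next lemma adds up the resulting surplus along a longer move.

\begin{lemma}[Dilution raises revenue]\label{lem:dilution}
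Let $z$ be an ordinal SCCP rule. Suppose that the generic profile $J$ arises from the generic profile $I$ by moving the right endpoint of customer $i$ from $r$ to $r'\leq r$. Let $C$ contain $i$ and every customer with an endpoint in $(r',r)$. Let $A$ be a set of customers other than $i$ whose right endpoints are smaller than $r'$. Then
\[
z_A(I)-z_A(J)\leq z_C(J)-z_C(I).
\]
The mirror statement holds for a left endpoint that moves to the right.
\end{lemma}

\begin{proof}
If no endpoint is crossed, both sides are zero. Otherwise, divide the move into single crossings. Both sides are additive over these steps, so it suffices to prove $-\Delta_A\leq\Delta_C$ for each step. The owner $j$ of the crossed endpoint belongs to $C$. If the endpoint is $r_j$, then $j\notin A$, and both sides vanish by Lemma~\ref{lem:crossing}(a). If it is $\ell_j$, put $d=\sum_k\Delta_k^-$. Lemma~\ref{lem:crossing}(b) gives
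\[
\Delta_C\geq\Delta_i+\Delta_j-d\geq d\geq-\Delta_A.
\]
For the mirror statement, apply this argument to the rule obtained from $z$ by reversing time.
\end{proof}

\subsection{Crowding a block of dates}\label{subsec:crowding}

\paragraph{Random profiles.}
Fix a positive integer $m\leq n$ and call $1,\ldots,m$ the \emph{slots}. Each customer will receive a \emph{role} from a finite list. Every role has a \emph{span} $[a,b]$ with integer ends. A customer with span $[a,b]$ and \emph{offset} $u\in(0,1)$ has the interval
\[
[\,2a+u,\;2b+1+u\,].
\]
This interval contains the date $2c+1$ for every slot $c\in[a,b]$, and disjoint spans give disjoint intervals. There are three kinds of roles:
\begin{itemize}
\item the \emph{idle} role $0$, with span $[0,m+1]$;
\item for each slot $c$, a \emph{short} role $c$, with span $[c,c]$;
\item \emph{auxiliary} roles, with spans contained in $[1,m]$.
\end{itemize}
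Different roles may have the same span. Roles serve only for accounting, and the rule does not see them.

Given a distribution $p$ on roles, let the customers draw their roles from $p$ and their offsets uniformly from $(0,1)$, all independently. The resulting profile is almost surely generic. The \emph{load} of $p$ is $1-p_0$. For an ordinal rule $z$ and a role $s$, define
\[
\pi_s(p)=\sum_{i\in N}\E\,z_i(P^{i,s}),
\]
where $P^{i,s}$ is the random profile with the role of $i$ replaced by $s$. By independence, the expected total payment of the customers with role $s$ is $p_s\pi_s(p)$.

Let $0<q\leq1$. We call an ordinal SCCP rule \emph{$(m,q)$-normal} if every distribution $p$ of load at most $q$ satisfies
\begin{align}
\pi_0(p)&\geq0,\label{eq:N1}\\
\sum_{s\in\mathcal S}p_s\pi_s(p)&\leq1
\quad\text{for every set $\mathcal S$ of non-idle roles whose spans share a slot.}\label{eq:N2}
\end{align}
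Since $P^{i,0}\to P^{i,s}$ is a contraction by $i$ alone, \eqref{eq:N1} implies $\pi_s(p)\geq0$ for every role $s$. A nonnegative stable ordinal SCCP rule is $(m,1)$-normal. Other values of $q$ are needed only for rebates in Section~\ref{sec:robustness}.

\paragraph{The crowding operation.}
A \emph{block} is a set $W=\{a,\ldots,b\}$ of consecutive slots. Its \emph{short revenue} is
\[
\Psi(p,W)=\sum_{c\in W}p_c\pi_c(p).
\]
For $\rho>0$, the distribution $p$ is \emph{$(W,\rho)$-regular} if $p_c=\rho$ for all $c\in W$ and every auxiliary span that meets $W$ contains $a$ or $b$. It is then also $(W',\rho)$-regular for every block $W'\subseteq W$. Indeed, a span that meets $W'$ and contains an end of $W$ contains the corresponding end of $W'$.

Let $p$ be $(W,\rho)$-regular and let $g>1$. For each $c\in W$, introduce two new auxiliary roles: $c^+$ with span $[c,b]$, and $c^-$ with span $[a,c]$. For $\sigma\in[\rho,g\rho]$, define $p^\sigma$ as follows. Each new role has probability $g\rho$, each short role in $W$ has probability $\sigma$, all other non-idle roles keep their probabilities, and the idle role takes the remainder. Then $p^\sigma$ is $(W,\sigma)$-regular. We say that $p^{g\rho}$ arises by \emph{crowding $W$ by the factor $g$}. Crowding increases the load by
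\begin{equation}\label{eq:load}
(3g-1)\rho|W|.
\end{equation}

Suppose that $z$ is $(m,q)$-normal and that the load after crowding is at most $q$. Write $\Psi(\sigma)=\Psi(p^\sigma,W)$. Let $\Phi(\sigma)$ be the expected total payment, under $p^\sigma$, of the non-idle customers whose spans meet $W$. Both functions are polynomials in $\sigma$. Every auxiliary span counted in $\Phi$ contains $a$ or $b$, so \eqref{eq:N1} and \eqref{eq:N2} give
\begin{equation}\label{eq:sandwich}
\Psi(\sigma)\leq\Phi(\sigma)\leq\Psi(\sigma)+2.
\end{equation}

\begin{lemma}[Revenue growth]\label{lem:growth}
In this setting, $\Phi(\rho)\geq\Psi(p,W)$, and
\begin{equation}\label{eq:growth}
\Psi'(\sigma)+2\Phi'(\sigma)\geq\frac{\Psi(\sigma)-2}{\sigma}
\qquad\text{for }\rho\leq\sigma\leq g\rho.
\end{equation}
\end{lemma}

\begin{proof}
We first prove the initial bound. Draw a profile $P$ from $p^\rho$, and obtain $Q$ by making every customer with a new role idle. Then $Q$ is distributed according to $p$, and $Q\to P$ is a contraction. Let $C$ consist of the customers whose role in $P$ is new or is a short role in $W$. By the nonnegativity of all $\pi_s$ and by SCCP,
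\[
\Phi(\rho)\geq\E\,z_C(P)\geq\E\,z_C(Q)
=\Psi(p,W)+2g\rho|W|\,\pi_0(p)\geq\Psi(p,W).
\]

We next prove \eqref{eq:growth}. Fix a customer $i$, a slot $c\in W$, the roles of all other customers, and distinct offsets for all customers. Let $P^0,P^c,P^+,P^-$ be the profiles in which $i$ has role $0,c,c^+,c^-$, respectively. Let $A$ be the set of other customers with a short role in $W$. Let $B\supseteq A$ be the set of other non-idle customers whose spans meet $W$. Define
\[
\psi_{i,c}=z_i(P^c)+z_A(P^c)-z_A(P^0),\qquad
\varphi_{i,c}=z_i(P^c)+z_B(P^c)-z_B(P^0).
\]
These are the changes in the totals counted by $\Psi$ and $\Phi$ when $i$ switches from role $0$ to role $c$. The probability of a vector of roles is a product of $n$ factors. The derivative of a factor with respect to $\sigma$ is $1$ for a short role in $W$, is $-|W|$ for the idle role, and is zero otherwise. The product rule therefore gives
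\begin{equation}\label{eq:russo}
\Psi'(\sigma)=\sum_{i\in N}\sum_{c\in W}\E\,\psi_{i,c},\qquad
\Phi'(\sigma)=\sum_{i\in N}\sum_{c\in W}\E\,\varphi_{i,c}.
\end{equation}

Customer $i$ can contract from $P^0$ to $P^c$ through either $P^+$ or $P^-$. We use one route for each side of her final interval. All short intervals have length one. Hence $A$ splits into a set $A_L$ of customers whose intervals end before $P^c_i$ ends, and a set $A_R$ of customers whose intervals begin after $P^c_i$ begins.

Put $C=B\cup\{i\}$. From $P^+$ to $P^c$, only the right endpoint of $i$ moves. Every endpoint that it crosses lies in $(2c+1,2b+2)$. Its owner thus has a span with an end in $[c,b]$ and belongs to $B$. By SCCP for $P^0\to P^+$,
\begin{equation}\label{eq:Cbound}
z_C(P^c)-z_C(P^+)\leq z_C(P^c)-z_C(P^0)=\varphi_{i,c}-z_i(P^0).
\end{equation}
Lemma~\ref{lem:dilution} now yields
\[
z_{A_L}(P^+)-z_{A_L}(P^c)\leq\varphi_{i,c}-z_i(P^0).
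\]
SCCP for $P^0\to P^+$ and the coalition $A_L\cup\{i\}$ gives
\[
z_{A_L}(P^0)-z_{A_L}(P^+)\leq z_i(P^+)-z_i(P^0).
\]
Adding the last two inequalities, we obtain
\[
z_{A_L}(P^0)-z_{A_L}(P^c)\leq\varphi_{i,c}+z_i(P^+)-2z_i(P^0).
\]
The mirror argument gives the same inequality with $A_R$ and $P^-$ in place of $A_L$ and $P^+$. Together they imply
\[
\psi_{i,c}+2\varphi_{i,c}\geq z_i(P^c)-z_i(P^+)-z_i(P^-)+4z_i(P^0).
\]
Take expectations and sum over $i$ and $c$. With all $\pi_s$ evaluated at $p^\sigma$, \eqref{eq:russo} gives
\[
\Psi'(\sigma)+2\Phi'(\sigma)\geq
\sum_{c\in W}\pi_c-\sum_{c\in W}\pi_{c^+}-\sum_{c\in W}\pi_{c^-}+4|W|\pi_0.
\]
The first sum equals $\Psi(\sigma)/\sigma$. The spans of the roles $c^+$ share the slot $b$, and each of these roles has probability $g\rho$. By \eqref{eq:N2}, the second sum is at most $1/(g\rho)\leq1/\sigma$. The same holds for the third sum, using the slot $a$. The last term is nonnegative by \eqref{eq:N1}.
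\end{proof}

\begin{lemma}[Crowding by the factor $64$]\label{lem:64}
Let $z$ be $(m,q)$-normal and let $p$ be $(W,\rho)$-regular. Suppose that crowding $W$ by the factor $64$ gives a distribution $\hat p$ of load at most $q$. Then $\Psi(\hat p,W)\geq4\Psi(p,W)-14$.
\end{lemma}

\begin{proof}
Put $y=\Psi(p,W)$ and $\Theta=\Psi+2\Phi$. By \eqref{eq:sandwich}, we have $\Psi\geq(\Theta-4)/3$. Thus \eqref{eq:growth} gives $\Theta'\geq(\Theta-10)/(3\sigma)$, which means that $\sigma^{-1/3}(\Theta(\sigma)-10)$ is nondecreasing. Since $\Phi(\rho)\geq y$, inequality \eqref{eq:sandwich} also gives $\Theta(\rho)\geq3y-2$. Hence
\[
\Theta(64\rho)\geq10+4(3y-12)=12y-38,
\]
and $\Psi(64\rho)\geq(12y-42)/3=4y-14$.
\end{proof}

\subsection{The recovery bound}

Let $p^*$ give probability $1/n$ to each of the $m$ short roles and the remaining probability to the idle role. Under $p^*$, each slot attracts one short customer on average, and all other customers accept every slot. Put
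\[
Y_m(z)=\Psi(p^*,\{1,\ldots,m\}).
\]

Suppose that $z$ is a stable ordinal rule with $\beta(z)\geq0$. The idle customers share a date, so the expected revenue under $p^*$ is at most $Y_m(z)+1$. The cost is at least the number of slots that attract a short customer. This number has expectation $m(1-(1-1/n)^n)\geq m(1-1/e)\geq5m/8$. Therefore
\begin{equation}\label{eq:link}
\beta(z)\leq\frac{8\,(Y_m(z)+1)}{5m}.
\end{equation}

\begin{proposition}[Bounded revenue]\label{prop:general}
Let $m=16^T$ for an integer $T\geq1$, and suppose that $28m^3/n\leq q\leq1$. Then every $(m,q)$-normal rule $z$ satisfies $Y_m(z)\leq23/2$.
\end{proposition}

\begin{proof}
Start with $p^*$, the block $W_0=\{1,\ldots,m\}$, and $\rho_0=1/n$. We perform stages $t=0,\ldots,2T-1$. In stage $t$, crowd $W_t$ by the factor $64$ and set $\rho_{t+1}=64\rho_t$. Then divide $W_t$ into two equal blocks if $t<T$, and into eight equal blocks otherwise. Let $W_{t+1}$ be a part with the largest short revenue. The distribution at the start of stage $t$ is $(W_t,\rho_t)$-regular, and $W_{2T}$ is a single slot.

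We first check the load. Put $w_t=\rho_t|W_t|$. Then $w_{t+1}\geq8w_t$ and $w_{2T}=64^{2T}/n=m^3/n$, so $\sum_{t<2T}w_t\leq m^3/(7n)$. By \eqref{eq:load}, the load never exceeds
\[
w_0+191\sum_{t<2T}w_t\leq\frac{192\,m^3}{7n}\leq q.
\]
Thus Lemma~\ref{lem:64} applies in every stage.

Let $y_t$ be the short revenue of $W_t$ after $t$ stages, so that $y_0=Y_m(z)$. For $t<T$ we have $y_{t+1}\geq2y_t-7$, and hence
\[
y_T-7\geq2^T(y_0-7).
\]
For $t\geq T$ we have $y_{t+1}\geq y_t/2-7/4$, and hence
\[
y_{2T}+\tfrac72\geq2^{-T}\bigl(y_T+\tfrac72\bigr)\geq y_0-7.
\]
Since $W_{2T}$ is a single slot, \eqref{eq:N2} gives $y_{2T}\leq1$. It follows that $y_0\leq23/2$.
\end{proof}

\begin{theorem}[Vanishing cost recovery]\label{thm:general}
Every nonnegative stable rule $x$ that is CCP on the two-sided domain satisfies
\[
\beta(x)\leq1000\,n^{-1/3}.
\]
\end{theorem}

\begin{proof}
If $n<28\cdot16^3$, the bound exceeds $1$. Otherwise, let $m$ be the largest power of $16$ with $28m^3\leq n$. Then $m\geq16$ and $m>(n/28)^{1/3}/16$. The rule $z$ from Lemma~\ref{lem:ordinal} is $(m,1)$-normal. Proposition~\ref{prop:general} and \eqref{eq:link} give
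\[
\beta(x)\leq\beta(z)\leq\frac{20}{m}<320\cdot28^{1/3}\,n^{-1/3}<1000\,n^{-1/3}.\qedhere
\]
\end{proof}

\section{Game-Based Rules and Endpoint Verification}\label{sec:game}

A game-based rule cannot react when two right endpoints change places, and it cannot detect the direction of time. The first fact turns the cube-root growth of Section~\ref{sec:twosided} into linear growth. The second extends the resulting bound to the one-sided domains.

\begin{lemma}[From one side to both]\label{lem:reflection}
Let $x$ be game-based and CCP on the left-only or the right-only domain. Then its restriction to generic profiles is an ordinal rule that is SCCP on the two-sided domain.
\end{lemma}

\begin{proof}
The restriction is ordinal because the order type determines the game. Reversing time preserves the game and exchanges left-only and right-only contractions. Hence $x$ is CCP on both one-sided domains.

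Let $I\to J$ be a contraction between generic profiles and let $C\supseteq D(I,J)$. Shrink $J_i$ slightly at both ends for every $i\in C$, keeping the order type of $J$. Now pass from $I$ to $J$ by moving first all left endpoints and then all right endpoints. In both steps, the set of contracting customers is exactly $C$. The two CCP inequalities give $x_C(J)\geq x_C(I)$.
\end{proof}

\begin{lemma}[Crowding by the factor $2$]\label{lem:2}
Let $z$ be game-based and $(m,q)$-normal, and let $p$ be $(W,\rho)$-regular. Suppose that crowding $W$ by the factor $2$ gives a distribution $\hat p$ of load at most $q$. Then $\Psi(\hat p,W)\geq2\Psi(p,W)-5$.
\end{lemma}

\begin{proof}
Use the notation in the proof of Lemma~\ref{lem:growth}, with $g=2$. Divide the move from $P^+$ to $P^c$ into single crossings. Crossing a right endpoint does not change the game, so it changes no payment. When a left endpoint $\ell_j$ is crossed, we have $j\in B$, and Lemma~\ref{lem:crossing}(b) gives $\Delta_B\geq\Delta_j-\sum_k\Delta_k^-\geq0$. Therefore $z_B(P^c)\geq z_B(P^+)$. Combining this with \eqref{eq:Cbound} yields
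\[
\varphi_{i,c}\geq z_i(P^c)-z_i(P^+)+z_i(P^0).
\]
Take expectations and sum over $i$ and $c$ as before. By \eqref{eq:N1}, \eqref{eq:N2} and \eqref{eq:sandwich},
\[
\Phi'(\sigma)\geq\frac{\Psi(\sigma)-1}{\sigma}\geq\frac{\Phi(\sigma)-3}{\sigma}.
\]
Thus $(\Phi(\sigma)-3)/\sigma$ is nondecreasing. Since $\Phi(\rho)\geq\Psi(p,W)$, we obtain $\Phi(2\rho)\geq2\Psi(p,W)-3$. Another application of \eqref{eq:sandwich} completes the proof.
\end{proof}

\begin{proposition}[Logarithmic revenue]\label{prop:game}
Let $m=2^T$ for an integer $T\geq1$, and suppose that $6Tm/n\leq q\leq1$. Then every game-based $(m,q)$-normal rule $z$ satisfies $Y_m(z)\leq1+5T/2$.
\end{proposition}

\begin{proof}
Start with $p^*$ and the block $\{1,\ldots,m\}$. In each of $T$ stages, crowd the current block by the factor $2$ and keep a half with the larger short revenue. At the start of each stage, $\rho|W|=m/n$. By \eqref{eq:load}, the load never exceeds $(1+5T)m/n\leq q$. By Lemma~\ref{lem:2}, the short revenue of the current block falls by at most $5/2$ per stage. The final block is a single slot, so its short revenue is at most $1$.
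\end{proof}

\begin{theorem}[Recovery by game-based rules]\label{thm:game}
Let $n\geq2$, and consider the two-sided, the left-only or the right-only domain. The supremum of $\beta(x)$ over all nonnegative, stable, game-based CCP rules lies between
\[
\frac1n\qquad\text{and}\qquad\frac{100\,(\log_2n)^2}{n}.
\]
The same holds with SCCP in place of CCP.
\end{theorem}

\begin{proof}
Example~\ref{ex:flat} gives the lower bound. The upper bound exceeds $1$ if $n<12\log_2n$. Otherwise, let $m=2^T$ be the largest power of $2$ with $m\leq n/(6\log_2n)$. Then $1\leq T\leq\log_2n$, $6Tm\leq n$, and $m>n/(12\log_2n)$.

Let $x$ be a rule as in the statement. On each of the three domains, Lemma~\ref{lem:reflection} shows that its restriction $z$ to generic profiles is ordinal and SCCP, and hence $(m,1)$-normal. Proposition~\ref{prop:game} and \eqref{eq:link} give
\[
\beta(x)\leq\beta(z)\leq\frac{8\,(2+5T/2)}{5m}\leq\frac{8T}{m}<\frac{96\,(\log_2n)^2}{n}.\qedhere
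\]
\end{proof}

\section{Robustness}\label{sec:robustness}

\subsection{Small concealment}

Fix $\bar q>0$, and suppose that CCP is required only when every contracting customer keeps at least the fraction $1-\bar q$ of the length of her interval. Let $I\to J$ be any admissible contraction in which all intervals of $J$ have positive length. Move the endpoints linearly from $I$ to $J$ in $K$ equal steps. Every step is admissible and has the contracting set $D(I,J)$. In each step, customer $i$ conceals at most the fraction $(|I_i|-|J_i|)/(K|J_i|)$ of her current interval, which is below $\bar q$ for large $K$. Adding the $K$ inequalities gives the CCP inequality for $I\to J$.

Lemmas~\ref{lem:ordinal} and~\ref{lem:reflection} apply CCP only to intervals of positive length. Hence Theorems~\ref{thm:general} and~\ref{thm:game}, and Theorem~\ref{thm:rebates} below, hold under every positive cap on relative concealment.

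\subsection{Rebates and overcharging}

An operator might reward flexible customers with negative payments. The recovery rate still vanishes polynomially.

\begin{theorem}[Recovery with rebates]\label{thm:rebates}
Let $x$ be a stable rule whose payments may be negative.
\begin{enumerate}[label=(\alph*)]
\item If $x$ is CCP on the two-sided domain, then $\beta(x)\leq O(n^{-1/4})$.
\item If $x$ is game-based and CCP on any of the three domains, then $\beta(x)\leq O(n^{-1/2}\log^{3/2}n)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
We may assume that $\beta(x)>0$ and that $n$ is large. Lemma~\ref{lem:ordinal} in case (a), or Lemma~\ref{lem:reflection} in case (b), gives a stable ordinal SCCP rule $z$ with $\beta(z)\geq\beta(x)$. For a positive integer $m\leq n$, define
\[
\tilde z_i=\frac{z_i}{2}+\frac mn,\qquad q=\frac1{2m}.
\]
The rule $\tilde z$ is ordinal and SCCP, and it is game-based if $z$ is. For every role $s$, we have $\tilde\pi_s=\pi_s/2+m$.

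We claim that $\tilde z$ is $(m,q)$-normal. Let $p$ have load at most $q$. The non-idle customers can be served on $m$ dates, so they pay at most $m$ under $z$. Since $z_N\geq0$, it follows that $p_0\pi_0\geq-m$. As $p_0\geq1/2$, we get $\pi_0\geq-2m$, which is \eqref{eq:N1} for $\tilde z$. For a set $\mathcal S$ as in \eqref{eq:N2}, stability of $z$ gives $\sum_{s\in\mathcal S}p_s\tilde\pi_s\leq1/2+mq=1$. This proves the claim. Note also that $Y_m(z)\leq2Y_m(\tilde z)$.

In case (a), let $m$ be the largest power of $16$ with $56m^4\leq n$. Proposition~\ref{prop:general} applies to $\tilde z$ and gives $Y_m(z)\leq23$. In case (b), let $m=2^T$ be the largest power of $2$ with $12m^2\log_2n\leq n$. Proposition~\ref{prop:game} applies to $\tilde z$ and gives $Y_m(z)\leq2+5T$. Both bounds now follow from \eqref{eq:link}.
\end{proof}

The bounds also cover operators who relax the stand-alone constraints, including those who run a surplus. Suppose that $\alpha,\beta>0$ and that a rule satisfies $x_S(I)\leq\alpha\tau_I(S)$ and $x_N(I)\geq\beta\tau_I(N)$ for all $I$ and $S$. Then $x/\alpha$ is stable and has the same incentive properties. Under the remaining hypotheses of each theorem, its upper bound therefore applies to the ratio $\beta/\alpha$.

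\section{Discussion and Conclusion}\label{sec:conclusion}

\subsection{Pareto contraction-proofness}

On the two-sided domain, no core-selecting rule is Pareto contraction-proof for $n\geq4$ \citep{pr2026}. Unlike the impossibility for CCP, this one disappears under arbitrarily small relaxations. Fix $0<\varepsilon<1$ and put $\eta=\varepsilon/n^2$.

\paragraph{The discount rule.}
Fix a strict ranking of the subsets of $N$ in which larger sets rank higher. Let $S(I)$ be the highest-ranked set of customers with pairwise disjoint intervals. Let $d_i(I)$ be the number of other customers whose intervals meet $I_i$. Each $i\in S(I)$ pays $1-\eta d_i(I)$, and all other customers pay zero.

\paragraph{The fare rule.}
This rule modifies the payments of the greedy rule of \citet{pr2026}. In step $t=1,2,\ldots$, the unserved customer with the smallest right endpoint becomes the \emph{leader}, with ties broken by index. The set $G_t$ of unserved customers whose intervals contain that endpoint is then served. Each member of $G_t$ other than the leader pays the fare $\eta t$. The leader pays $1-\eta t(|G_t|-1)$.

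\begin{theorem}[Approximate possibility without side payments]\label{thm:pareto}
For every $n$ and every $0<\varepsilon<1$, both rules are nonnegative and Pareto contraction-proof on the two-sided domain. Moreover:
\begin{enumerate}[label=(\alph*)]
\item The discount rule is stable and game-based, and $x_N(I)\geq\tau_I(N)-\varepsilon$ for all $I$.
\item The fare rule satisfies $x_N(I)=\tau_I(N)$ and $x_S(I)\leq\tau_I(S)+\varepsilon$ for all $I$ and $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the discount rule. It depends only on the intersecting pairs, so it is game-based. The paying customers have pairwise disjoint intervals and pay amounts in $(0,1]$, so it is nonnegative and stable. There are $\tau_I(N)$ of them, and their discounts sum to at most $\eta n^2=\varepsilon$.

Consider a contraction $I\to J$. The intervals of $S(I)$ remain pairwise disjoint at $J$. If the intervals of $S(J)$ are pairwise disjoint at $I$, then each of the two sets ranks at least as high as the other, so they are equal. Since $d_i(J)\leq d_i(I)$ for all $i$, no payment falls. Otherwise, two members of $S(J)$ intersect at $I$. At least one of them, say $i$, contracts, and $d_i(J)<d_i(I)$. Whether or not $i\in S(I)$, she pays strictly more at $J$. Hence the rule is Pareto contraction-proof.

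We turn to the fare rule. The leaders have pairwise disjoint intervals and their right endpoints serve everyone, so there are $\tau_I(N)$ steps. Each step collects exactly $1$. Since $\eta t|G_t|\leq\varepsilon<1$, the leader of step $t$ pays strictly more than $\eta t$. A coalition $S$ contains at most $\tau_I(S)$ leaders, and all fares together are at most $\eta n^2=\varepsilon$. This proves nonnegativity and (b).

Consider a contraction $I\to J$ that changes some payment. Let $t$ be the first step in which the leader or the served set differs. The same customers are unserved at the start of this step in both runs. The service date at $J$ is no later than at $I$, and no left endpoint has decreased. Hence $G_t(J)\subseteq G_t(I)$. There are three cases.
\begin{enumerate}
\item The leaders differ. The leader at $J$ must have decreased her right endpoint. She belongs to $G_t(I)$, so she paid $\eta t$ at $I$, and she now pays more.
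\item The leader is the same and she contracts. Then $G_t(J)\subsetneq G_t(I)$, so she pays more.
\item The leader is the same and she does not contract. The date is unchanged, so a customer in $G_t(I)\setminus G_t(J)$ must have increased her left endpoint. She paid $\eta t$ at $I$. At $J$ she is served in a later step and pays at least $\eta(t+1)$.
\end{enumerate}
In each case some contracting customer pays strictly more, which completes the proof.
\end{proof}

\subsection{Conclusion}

Under exact core selection on the two-sided domain, CCP and Pareto contraction-proofness fail at the same population size. Once a deficit is allowed, they are far apart. Among nonnegative, stable, game-based rules, Pareto contraction-proofness permits recovery of all but an arbitrarily small amount, whereas the best worst-case recovery rate under CCP is $n^{-1+o(1)}$. Letting nonnegative payments depend on the reported dates cannot raise this rate above $O(n^{-1/3})$ on the two-sided domain.

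The bounds are asymptotic. We have not optimized the constants, and Theorem~\ref{thm:general} is informative only for very large populations. We also do not know whether its exponent is optimal: for general nonnegative stable CCP rules on the two-sided domain, our results place the best recovery rate between $1/n$ and $O(n^{-1/3})$. The two proofs differ because a general rule can transfer payments between customers whose right endpoints, or whose left endpoints, change places. Whether such transfers allow a polynomial improvement over the rate $1/n$ remains open.

\begin{thebibliography}{99}

\bibitem[Bachrach et~al.(2009)]{bachrach2009}
Y.~Bachrach, E.~Elkind, R.~Meir, D.~Pasechnik, M.~Zuckerman, J.~Rothe, and J.~S. Rosenschein.
The cost of stability in coalitional games.
arXiv:0907.4385, 2009.

\bibitem[Basteck and Huettner(2023)]{basteckhuettner2023}
C.~Basteck and F.~Huettner.
Coalitional manipulations and immunity of the Shapley value.
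arXiv:2310.20415, 2023.

\bibitem[Deng et~al.(1999)]{deng1999}
X.~Deng, T.~Ibaraki, and H.~Nagamochi.
Algorithmic aspects of the core of combinatorial optimization games.
\emph{Mathematics of Operations Research}, 24(3):751--766, 1999.

\bibitem[Green and Laffont(1986)]{greenlaffont1986}
J.~R. Green and J.-J. Laffont.
Partially verifiable information and mechanism design.
\emph{Review of Economic Studies}, 53(3):447--456, 1986.

\bibitem[Housman and Clark(1998)]{housmanclark1998}
D.~Housman and L.~Clark.
Core and monotonic allocation methods.
\emph{International Journal of Game Theory}, 27(4):611--616, 1998.

\bibitem[Immorlica et~al.(2008)]{immorlica2008}
N.~Immorlica, M.~Mahdian, and V.~S. Mirrokni.
Limitations of cross-monotonic cost-sharing schemes.
\emph{ACM Transactions on Algorithms}, 4(2), Article 24, 2008.

\bibitem[Moran et~al.(1985)]{moran1985}
S.~Moran, M.~Snir, and U.~Manber.
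Applications of Ramsey's theorem to decision tree complexity.
\emph{Journal of the ACM}, 32(4):938--949, 1985.

\bibitem[Moulin and Shenker(2001)]{moulinshenker2001}
H.~Moulin and S.~Shenker.
Strategyproof sharing of submodular costs: budget balance versus efficiency.
\emph{Economic Theory}, 18(3):511--533, 2001.

\bibitem[Naor and Stockmeyer(1995)]{naorstockmeyer1995}
M.~Naor and L.~Stockmeyer.
What can be computed locally?
\emph{SIAM Journal on Computing}, 24(6):1259--1277, 1995.

\bibitem[Pourpouneh and Rajabighamchi(2026)]{pr2026}
M.~Pourpouneh and F.~Rajabighamchi.
Cost sharing with hidden time flexibility.
arXiv:2609.27623, 2026.

\bibitem[Ramsey(1930)]{ramsey1930}
F.~P. Ramsey.
On a problem of formal logic.
\emph{Proceedings of the London Mathematical Society}, 30:264--286, 1930.

\bibitem[Russo(1981)]{russo1981}
L.~Russo.
On the critical percolation probabilities.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56:229--237, 1981.

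\bibitem[Schummer(2000)]{schummer2000}
J.~Schummer.
Manipulation through bribes.
\emph{Journal of Economic Theory}, 91(2):180--198, 2000.

\bibitem[Young(1985)]{young1985}
H.~P. Young.
Monotonic solutions of cooperative games.
\emph{International Journal of Game Theory}, 14(2):65--72, 1985.

\bibitem[Zou et~al.(2023)]{zou2023}
R.~Zou, B.~Lin, M.~Uetz, and M.~Walter.
Algorithmic solutions for maximizing shareable costs.
arXiv:2303.00052, 2023.

\end{thebibliography}

\end{document}
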